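\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\tcr}{\theta_{\mathrm{cr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Every Locally Optimal Gaussian Code Attains Shannon's Error Exponent Above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural capacity estimators and learned channel codes train an input generator by gradient ascent on an information measure. The objective is not concave, so training can be expected to reach only a local maximum. We show that, on the additive white Gaussian noise channel with equal-energy codewords, a local maximum is asymptotically as reliable as the best code. At each rate between the critical rate and capacity, every sequence of local maxima of the mutual information attains Shannon's sphere-packing exponent. Near capacity, every local maximum attains the channel dispersion. The only property used is that the Laplacian of the objective is nonpositive. The proof also shows that gradient flow reaches the optimal exponent from almost every initial codebook. Its main step is a geometric property of arbitrary codes: if the error exponent is too small, then the codewords that are confused lie, on average, at an acute angle as seen from the channel output.
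\end{abstract}

\begin{IEEEkeywords}
Channel Dispersion, Communication Channels, Error Exponents, Information Theory, Nonconvex Optimization, Transfer Entropy
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nformation} measures are widely used as training objectives. Luxembourg, Tsur and Permuter \cite{treet} estimate transfer entropy (TE) with transformers and raise the estimate by gradient ascent on a generator of channel inputs. On Gaussian channels, the values they obtain agree with the known capacities. Their scheme builds on the directed information optimizer of \cite{dine}. When the generator is driven by a message, the same principle is used to learn channel codes \cite{oshea,fritschek}.

These methods rest on the belief that local optimization of information produces a good transmitter. Mutual information is concave in the input law, but it is not concave in the positions of the codewords, which are what training moves. Moreover, an information rate close to its maximum does not determine how fast the error probability decays. We therefore ask how reliable the \emph{worst} local maximum is.

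\subsection{Optimization of Information Measures}
The performance of the best codes is classical. Shannon \cite{shannon} found the optimal error exponent of the additive white Gaussian noise (AWGN) channel above the critical rate. Hayashi \cite{hayashi} and Polyanskiy, Poor and Verd\'u \cite{ppv} found the optimal second-order rate. These results show that good codes exist, and give no guarantee for a particular local maximum.

Gradient search over signal sets goes back at least to \cite{foschini}. Experiments on optical channels report many local optima with similar mutual information \cite{jones}, whereas the bit-wise objective appears much harder to optimize \cite{gumus}. The published guarantees known to us concern global optimizers \cite{dine,balevi}, or convergence to a stationary point of unspecified quality, as for the particle method of \cite{li}. We know of no earlier determination of the error exponent or the dispersion of locally optimal codes.

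We show that every unreliable codebook has a direction of positive curvature, in the spirit of strict-saddle analyses \cite{ge}. Excluding a stable equilibrium through the sign of a Laplacian is the idea behind Earnshaw's theorem in electrostatics. Our key lemma was suggested by Talagrand's positivity principle for overlaps in spin glasses \cite{talagrand}. That principle uses a random perturbation of the model. Here the codebook is arbitrary and fixed, and the proof is by counting and isoperimetry.

\subsection{Contributions}
For the AWGN channel with equal-energy codewords we prove the following.
\begin{itemize}
\item Every sequence of local maxima of the mutual information attains the optimal error exponent, at every rate from the critical rate to capacity (Theorem~\ref{thm:exponent}).
\item The error probability of every local maximum follows the normal approximation with the optimal dispersion (Theorem~\ref{thm:dispersion}).
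\item Gradient flow reaches the optimal exponent from almost every initial codebook (Corollary~\ref{cor:flow}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:background} defines the objective and recalls the classical limits. Section~\ref{sec:main} derives the stability criterion and states the guarantees. Section~\ref{sec:flow} treats gradient ascent, and Section~\ref{sec:conclusions} lists what remains open. The longer proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Notation}
Logarithms are natural, and $x^+=\max\{x,0\}$. We write $\EE[X;\mathcal A]=\EE[X\one_{\mathcal A}]$. The unit sphere of $\mathbb R^n$ is $S$, with uniform probability measure $\sigma$, gradient $\nabla$ and Laplacian $\Delta$. The signal-to-noise ratio $P>0$ is fixed, and all constants may depend on it.

\subsection{Transfer Entropy and the Training Objective}
A \emph{codebook} is a point $(u_1,\dots,u_N)\in S^N$ with $N\ge2$. Repetitions are allowed. The message $M$ is uniform on $[N]=\{1,\dots,N\}$, and
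\[
Y=X+Z,\qquad X=\sqrt{nP}\,u_M,\qquad Z\sim\mathcal N(0,I_n),
\]
with $Z$ independent of $M$. Let $\hat M$ be the maximum-likelihood decision, with ties broken by index, and let $P_e=\PP(\hat M\ne M)$.

The TE terms of \cite{treet}, taken with full history, add up to the directed information. Without feedback, this is the mutual information \cite{massey}:
\begin{equation}\label{eq:objective}
\sI:=\sum_{t=1}^n\sI(X^t;Y_t|Y^{t-1})=\sI(M;Y)=\log N-\sH(M|Y).
\end{equation}
We regard $\sI$ as a smooth function on $S^N$. Maximizing it is the same as minimizing the cross-entropy loss of a channel autoencoder with an optimal decoder.

\begin{definition}[Stable codebook]
A codebook is \emph{stable} if $\Delta\sI:=\sum_{j=1}^N\Delta_{u_j}\sI\le0$.
\end{definition}

Every local maximum of $\sI$ is stable. So is every codebook in which each codeword is locally optimal with the others held fixed.

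\subsection{Fundamental Limits}
The capacity and dispersion are
\[
\sC=\tfrac12\log(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.
\]
Write $Y=r\omega$ with $r=|Y|$ and $\omega\in S$. Let $\psi_j=\psi_j(\omega)$ be the angle between $\omega$ and $u_j$, and let $\hat\psi=\min_j\psi_j=\psi_{\hat M}$. Given $M=j$, the density of $\omega$ with respect to $\sigma$ is $W(\psi_j)$, where
\[
W(\psi)=\EE\exp\big(\sqrt{nP}\,|Z|\cos\psi-nP/2\big)
\]
is decreasing. Let $\varrho(\psi)$ be the positive root of $\varrho^2-\sqrt P\varrho\cos\psi=1$, and put
\[
a(\psi)=\cot\psi,\qquad \lambda(\psi)=\sqrt P\,\varrho(\psi)\sin\psi .
\]
By Laplace's method, $\frac1n\log W$ converges uniformly to a smooth function with derivative $-\lambda$. Under $\sigma$, the angle to a fixed point has density proportional to $\sin^{n-2}\psi$. Thus, as $\omega$ moves away from a codeword, volume grows at rate $a$ and likelihood decays at rate $\lambda$.

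Put $\theta(R)=\arcsin e^{-R}$. The ratio $\lambda/a$ increases from $0$ to $\infty$ on $(0,\pi/2)$. It equals $1$ at $\theta_\sC:=\theta(\sC)$. It equals $2$ at an angle $\tcr=\theta(\Rcr)$, which defines the critical rate $\Rcr$. For $\theta_\sC<\theta<\pi/2$,
\begin{equation}\label{eq:tail}
\PP(\psi_M>\theta)=\exp\Big(-n\int_{\theta_\sC}^{\theta}(\lambda-a)\,d\psi+o(n)\Big).
\end{equation}
The sphere-packing exponent is $\Esp(R)=\int_{\theta_\sC}^{\theta(R)}(\lambda-a)\,d\psi$. Shannon \cite{shannon} proved that every sequence of codebooks with $\frac1n\log N\to R\in(0,\sC)$ satisfies
\begin{equation}\label{eq:converse}
P_e\ge e^{-n\Esp(R)-o(n)},
\end{equation}
and that the best codes attain this exponent when $R\ge\Rcr$.

\subsection{Two Inequalities on the Sphere}
The spherical isoperimetric inequality \cite{ledoux} states that, among Borel sets of a given measure, a cap has the $t$-neighborhood of least measure. The logarithmic Sobolev inequality \cite{mw} states that, for Lipschitz $F:S\to\mathbb R$,
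\begin{equation}\label{eq:lsi}
\int F^2\log\frac{F^2}{\int F^2d\sigma}\,d\sigma\le\frac{2}{n-1}\int|\nabla F|^2d\sigma .
\end{equation}
By Jensen's inequality, the left side is at least $\log(1/\sigma(F\ne0))\int F^2d\sigma$.

\section{Locally Optimal Codes}\label{sec:main}

\subsection{Derivation of the Stability Criterion}
The radius $r$ is independent of $M$. Put $\kappa=r\sqrt{nP}$ and
\[
f_j(\omega)=\frac{e^{\kappa\ip{u_j}{\omega}}}{N\int e^{\kappa\ip{u_j}{\omega'}}d\sigma(\omega')},\qquad f=\sum_jf_j,\qquad \pi_j=\frac{f_j}{f}.
\]
Given $r$, the direction $\omega$ has density $f$, and $\pi_j=\PP(M=j|Y)$. Let $e_j$ be the unit tangent vector at $\omega$ that points toward $u_j$. Differentiating in $\omega$ gives
\begin{equation}\label{eq:scores}
\xi_j:=\nabla\log f_j=\kappa\sin\psi_j\,e_j,\qquad
\ell_j:=\frac{\Delta f_j}{f_j}=\kappa^2\sin^2\psi_j-(n-1)\kappa\cos\psi_j .
\end{equation}
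Let $M'$ be drawn from the posterior $\pi$, conditionally independently of $M$ given $Y$, as in the stochastic decoder of \cite{yassaee}. Then $(M',Y)$ has the same law as $(M,Y)$. Put
\[
w=1-\sum_j\pi_j^2,\qquad \epsilon=\EE[w]=\PP(M\ne M').
\]
Since $1-\max_j\pi_j\le w\le2(1-\max_j\pi_j)$, we have $P_e\le\epsilon\le2P_e$.

\begin{lemma}[Laplacian of the objective]\label{lem:laplacian}
For every codebook,
\[
\Delta\sI=\EE\big[\ip{\xi_M}{\xi_{M'}};\,M\ne M'\big].
\]
\end{lemma}

The proof is in Appendix~\ref{app:laplacian}. A codebook is therefore unstable if confused codewords tend to lie at an acute angle as seen from $\omega$. The next lemma shows that, over a range of distances from $\omega$, almost all confusions are of this kind. It does not assume stability.

\begin{lemma}[Confusions are acute]\label{lem:acute}
Fix $0<R<\sC$ and a compact interval $\Phi\subset(\theta_\sC,\min\{\theta(R),\tcr\})$. As $n\to\infty$, uniformly over codebooks with $N\le e^{nR}$:
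\begin{enumerate}
\item[(i)] for each $\zeta>0$, $\ \PP(\psi_M\in\Phi,\ \psi_M\ge\hat\psi+\zeta)=o(\epsilon)$;
\item[(ii)] for some $\tau=\tau(P,R,\Phi)>0$,
\[
\PP\big(M\ne M',\ \psi_M\in\Phi,\ \psi_{M'}\in\Phi,\ \ip{e_M}{e_{M'}}\le\tau\big)=o(\epsilon).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:acute}, and its idea is as follows. Moving $\omega$ away from a pair that is not acute gains a great deal of volume. If such pairs caused many errors, many of them would be moved to the same point, which would then have a large crowd of codewords nearby. A crowd with a common direction produces too many errors when $\omega$ is moved toward its members. A crowd without a common direction survives small moves of $\omega$, and then isoperimetry produces too many errors.

\subsection{Theoretical Guarantees}
\begin{theorem}[Unreliable codes are unstable]\label{thm:unstable}
Fix $0<R<\sC$ and $0<E<\Esp(\max\{R,\Rcr\})$. There are $c>0$ and $n_0$ such that every codebook with $n\ge n_0$, $N\le e^{nR}$ and $P_e\ge e^{-nE}$ satisfies
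\[
\Delta\sI\ge c\,n^2P_e .
\]
\end{theorem}

The proof is in Appendix~\ref{app:unstable}. Our main result follows.

\begin{theorem}[Error exponent of local maxima]\label{thm:exponent}
Let $\Rcr\le R<\sC$. Every sequence of stable codebooks with $\frac1n\log N\to R$, and in particular every such sequence of local maxima of $\sI$, satisfies
\[
\lim_{n\to\infty}-\frac1n\log P_e=\Esp(R).
\]
\end{theorem}

\begin{IEEEproof}
Given $0<E<\Esp(R)$, choose $R'\in(R,\sC)$ with $E<\Esp(R')$. Theorem~\ref{thm:unstable} at rate $R'$ gives $P_e<e^{-nE}$ for all large $n$. The opposite bound is \eqref{eq:converse}.
\end{IEEEproof}

At rates that approach capacity, the error probability itself is determined. Let $Q$ be the standard Gaussian tail function.

\begin{theorem}[Dispersion of local maxima]\label{thm:dispersion}
As $n\to\infty$, uniformly over $N\ge2$ and over stable codebooks,
\[
P_e=Q\Big(\frac{n\sC-\log N}{\sqrt{nV}}\Big)+O\big(n^{-1/8}\sqrt{\log n}\big).
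\]
The lower bound holds for all codebooks.
\end{theorem}

Hence the worst local maximum and the best codebook of the same size have error probabilities that differ by $o(1)$. The proof, in Appendix~\ref{app:dispersion}, splits the codebook at random into two parts and applies \eqref{eq:lsi} to the smaller of their two output densities.

\section{Optimization by Gradient Ascent}\label{sec:flow}
The Laplacian is the divergence of the gradient field. Theorem~\ref{thm:unstable} therefore controls training, with no assumption that the trajectory converges.

\begin{corollary}[Gradient flow]\label{cor:flow}
Let $R$ and $E$ be as in Theorem~\ref{thm:unstable}, let $n$ be large, and let $N\le e^{nR}$. From almost every initial point of $S^N$, the gradient ascent flow of $\sI$ satisfies $P_e\le e^{-nE}$ at all sufficiently large times.
\end{corollary}

\begin{IEEEproof}
Choose $E'$ with $E<E'<\Esp(\max\{R,\Rcr\})$. Let $\mathcal B$ be the set of initial points for which $\sH(M|Y)>e^{-nE}$ at all times. For large $n$, Fano's inequality gives $P_e\ge e^{-nE'}$ along these trajectories. By Theorem~\ref{thm:unstable}, $\Delta\sI\ge cn^2e^{-nE'}$ along them. By Liouville's formula, the flow expands the volume of $\mathcal B$ exponentially in time. Since $S^N$ has finite volume, $\mathcal B$ is null. Finally, $\sH(M|Y)$ does not increase along the flow, and $P_e\le\EE[-\log\max_j\pi_j]\le\sH(M|Y)$.
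\end{IEEEproof}

\begin{remark}[The constraint matters]
Under a peak constraint $x_j\in[-A,A]^n$, there are very poor local maxima. Let $N$ be even and $v=(A,\dots,A)$, and place half of the codewords at $v$ and half at $-v$. Then
\[
N\nabla_{x_j}\sI=x_j-\EE\big[\EE[X|Y]\,\big|\,M=j\big]=\big(1-\EE\tanh\ip{v}{v+Z}\big)x_j .
\]
Every coordinate of the gradient points strictly out of the cube. This codebook is thus a strict local maximum, and it has $P_e\ge1-2/N$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusions}
On the AWGN channel with equal-energy codewords, local maximization of information attains the optimal error exponent above the critical rate, and it attains the optimal dispersion. Neither random initialization nor algebraic structure is needed for a local maximum to have these properties.

Our results concern the exact objective \eqref{eq:objective} and freely movable codewords. They do not bound the cost of training or the error of a learned estimator. The fixed windows, batch normalization, colored noise and feedback of \cite{treet} are not covered. Below the critical rate, Theorem~\ref{thm:unstable} guarantees only the exponent $\Esp(\Rcr)$, and the exponent of the worst local maximum there remains open.

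\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:laplacian} and a Localized Bound}\label{app:laplacian}
We have $\sI=\EE\log(Nf_M)-\EE_r\int f\log f\,d\sigma$, and the first term does not depend on the codebook. Since $f_i$ is a function of $\ip{u_i}{\omega}$, its Laplacian and the norm of its gradient are the same in $u_i$ as in $\omega$. Integrating by parts in $\omega$,
\[
\Delta_{u_i}\int f\log f\,d\sigma=\int\Big((1+\log f)\Delta f_i+\frac{|\nabla f_i|^2}{f}\Big)d\sigma=-\sum_{j\ne i}\int\frac{\ip{\nabla f_i}{\nabla f_j}}{f}\,d\sigma .
\]
The derivatives of the integral grow at most polynomially in $r$, so they commute with $\EE_r$. Summing over $i$ proves the lemma. \hfill$\square$

We also need a bound that is useful where $\ell_M$ is small. Put
\[
\bar\xi=\nabla\log f=\sum_j\pi_j\xi_j,\qquad D=\sum_j|\nabla\pi_j|^2=\sum_j\pi_j^2|\xi_j-\bar\xi|^2 .
\]

\begin{lemma}\label{lem:local}
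Let $\chi:S\to[0,1]$ be Lipschitz, and put $L=\EE[\chi^2\ell_M^+;M\ne M']$ and $G=\EE[\kappa w|\nabla\chi|]$. Then $\EE[\chi^2D]\le L+3G$, and
\[
\EE\big[\chi^2\ip{\xi_M}{\xi_{M'}};M\ne M'\big]\ge\EE\big[\chi^2w|\bar\xi|^2\big]-3L-5G .
\]
\end{lemma}

\begin{IEEEproof}
Since $\nabla w=-2\sum_j\pi_j^2(\xi_j-\bar\xi)$, we have
\begin{equation}\label{eq:pointwise}
\sum_{i\ne j}\pi_i\pi_j\ip{\xi_i}{\xi_j}=|\bar\xi|^2-\sum_j\pi_j^2|\xi_j|^2=w|\bar\xi|^2+\ip{\bar\xi}{\nabla w}-D .
\end{equation}
The product rule and the identity $\Delta(f_j^2/f)=2\pi_j\Delta f_j-\pi_j^2\Delta f+2f|\nabla\pi_j|^2$ give
\begin{align*}
f\ip{\bar\xi}{\nabla w}&=\operatorname{div}(w\nabla f)-w\sum_jf_j\ell_j,\\
2fD&=\sum_j\big(2(1-\pi_j)-w\big)f_j\ell_j-\Delta(fw).
\end{align*}
Both $w$ and $2(1-\pi_j)-w$ lie in $[0,2(1-\pi_j)]$, and $L=\EE[\chi^2(1-\pi_M)\ell_M^+]$. Also $|\nabla f|\le\kappa f$, and $|\nabla(fw)|\le3\kappa fw$ because $fw=\sum_{i\ne j}f_if_j/f$. Multiply the two identities by $\chi^2$, integrate by parts, and average over $r$. This gives
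\[
\EE[\chi^2\ip{\bar\xi}{\nabla w}]\ge-2L-2G,\qquad 2\EE[\chi^2D]\le2L+6G .
\]
Now use \eqref{eq:pointwise}.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:acute}}\label{app:acute}
Fix a reference angle $\varphi\in\Phi$, and write $a=a(\varphi)$, $\lambda=\lambda(\varphi)$ and $\Theta=N\epsilon/W(\varphi)$. Both $\lambda-a$ and $2a-\lambda$ are bounded below by positive constants on $\Phi$.

Let $\tau>0$ be small, and fixed as $n\to\infty$. Constants in this proof, including those in $O(\cdot)$, depend only on $P$, $R$ and $\Phi$, and \emph{not on} $\tau$. We write $x\lesssim y$ if $x\le e^{O(n\tau^2)}y$ for $n\ge n_0(\tau)$. This notation absorbs factors that are polynomial in $n$ or depend only on $\tau$.

For $\cF\subset[N]\times S$, let $|\cF|$ be its measure under counting measure times $\sigma$. All the sets to which we apply the argument are semialgebraic, hence measurable. We use the following facts, for angles within $O(\tau)$ of $\varphi$ and for $h,b=O(\tau)$.

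\begin{enumerate}
\item[(F1)] Let $T_j^h$ move $\omega$ by the angle $h$ along the great circle toward $u_j$, or away from $u_j$ if $h<0$. This map is injective, with Jacobian
\[
\big(\sin(\psi_j-h)/\sin\psi_j\big)^{n-2}=e^{-nah+O(n\tau^2)}.
\]

\item[(F2)] A geodesic step of length $h$ in the unit direction $z$ changes $\psi_j$ by $-h\ip{e_j}{z}+O(\tau^2)$, and changes $\ip{e_i}{e_j}$ by $O(\tau)$. Both statements follow from the spherical law of cosines.

\item[(F3)] Call $(j,\omega)$ \emph{$b$-contested} if $\psi_j\le\varphi+b$, and also $\psi_i\le\varphi+b$ for some $i\ne j$. These pairs have measure $\lesssim\Theta e^{n\lambda b}$. Indeed, at each $\omega$ at least half of the contested indices differ from $\hat M$, and
\[
N\epsilon\ge NP_e=\int\sum_{j\ne\hat M}W(\psi_j)\,d\sigma .
\]

\item[(F4)] If $\psi_j\ge\varphi-2\tau^2$ for all $(j,\omega)\in\cF$, then
\[
\PP((M,\omega)\in\cF)\le|\cF|\,W(\varphi-2\tau^2)/N\lesssim\epsilon|\cF|/\Theta .
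\]

\item[(F5)] There is $c_1>0$ such that, for $\cE\subset\{\hat\psi\le\varphi+2\tau\}$ and $0\le t\le\tau$, the $t$-neighborhood $\cE_t$ satisfies $\sigma(\cE_t)\ge e^{c_1nt}\sigma(\cE)$. Indeed, $\cE$ is covered by $e^{nR}$ caps whose radius is bounded below $\theta(R)$, so its measure is exponentially small. The cap of equal measure therefore has radius at most a constant $\theta_1<\pi/2$. As $\sin(\psi+t)/\sin\psi$ decreases in $\psi$, enlarging that cap by $t$ multiplies its measure by at least $(\sin(\theta_1+t)/\sin\theta_1)^{n-2}$. Apply the isoperimetric inequality.

\item[(F6)] If numbers that are at most $1$ have average at least $m\ge-1/2$, then a fraction at least $\tau/2$ of them are at least $m-\tau$.
\end{enumerate}

\subsubsection{Proof of (i)}
Take $\tau\le\zeta/2$. Let $\cF$ consist of the pairs $(j,\omega)$ with $\psi_j\in[\varphi-\tau^2,\varphi]$ and $\hat\psi\le\psi_j-2\tau$. By the triangle inequality, each $(j,T_j^\tau\omega)$ is $(-\tau)$-contested. Thus (F1) and (F3) give $|\cF|e^{-na\tau}\lesssim\Theta e^{-n\lambda\tau}$. By (F4),
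\[
\PP((M,\omega)\in\cF)\le\epsilon\,e^{-n(\lambda-a)\tau+O(n\tau^2)},
\]
which is $o(\epsilon)$ when $\tau$ is small enough. Finitely many intervals $[\varphi-\tau^2,\varphi]$ cover $\Phi$. This proves (i).

\subsubsection{Moving toward a crowd}
Let $0\le b\le3\tau$, $\tau^2\le t\le\tau$, $0\le\mu\le1$ and $K\ge\frac\tau2e^{nat}$. Suppose that each $\omega$ in a set $\cE$ has a set $\cK(\omega)$ of at least $K$ indices with angles in $[\varphi-2\tau,\varphi+b]$. Suppose also that the mean $\bar e$ of the vectors $e_j$, $j\in\cK(\omega)$, satisfies $|\bar e|^2\ge\mu$. We claim that
\begin{equation}\label{eq:lift}
K\sigma(\cE)\lesssim\Theta\,e^{n\lambda b-n(\lambda-a)(1+\mu)t}.
\end{equation}

The average of $\ip{e_i}{e_j}$ over $i,j\in\cK(\omega)$ is $|\bar e|^2$. Call $j\in\cK(\omega)$ a \emph{partner} of $i$ if $j\ne i$ and $\ip{e_i}{e_j}\ge\mu-\tau$. By (F6), for large $n$, at least $\tau K/4$ indices $i\in\cK(\omega)$ have at least $\tau K/8$ partners each.

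Put $h=(1+\mu)t$, and send each such $(i,\omega)$ to $(i,\omega_1)$, where $\omega_1=T_i^h\omega$. By (F1), the image $\cF_1$ satisfies
\begin{equation}\label{eq:image}
K\sigma(\cE)e^{-nah}\lesssim|\cF_1| .
\end{equation}
On $\cF_1$ we have $\psi_i(\omega_1)\le\varphi+b-h$. By (F3), the $(b-h)$-contested part of $\cF_1$ has measure $\lesssim\Theta e^{n\lambda(b-h)}$.

On the rest of $\cF_1$, the codeword $u_i$ is the only one within angle $\varphi+b-h$ of $\omega_1$. Hence $\omega_1$ determines $i$ and $\omega$, and this part has measure $\sigma(\cE')$, where $\cE'$ is its projection to $S$. For $\omega_1\in\cE'$ and each partner $j$ of $i$, put $\omega_2=T_j^t\omega_1$. By (F2),
\begin{align*}
\psi_j(\omega_2)&\le\varphi+b-\mu h-t+O(\tau^2)\le\varphi+b-h+O(\tau^2),\\
\psi_i(\omega_2)&\le\varphi+b-h+O(\tau^2).
\end{align*}
So $(j,\omega_2)$ is $(b-h+O(\tau^2))$-contested. The map $(j,\omega_1)\mapsto(j,\omega_2)$ is injective, so (F1) and (F3) give
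\[
\tfrac\tau8K\,\sigma(\cE')\,e^{-nat}\lesssim\Theta e^{n\lambda(b-h)}.
\]
Since $Ke^{-nat}\ge\tau/2$, both parts of $\cF_1$ have measure $\lesssim\Theta e^{n\lambda(b-h)}$. Together with \eqref{eq:image}, this proves \eqref{eq:lift}.

\subsubsection{Crowds are rare}
Let $0\le b\le2\tau$, and let $k(\omega)$ be the number of indices with angles in $[\varphi-\tau,\varphi+b]$. We claim that, for a constant $c_2>0$ and all $0\le t\le\tau$,
\begin{equation}\label{eq:crowd}
\int k\,\one\big\{k\ge\max\{2,e^{nat}\}\big\}\,d\sigma\lesssim\Theta\,e^{n\lambda b-n(\lambda-a+c_2)t}.
\end{equation}
For $t<\tau^2$, this follows from (F3). For $t\ge\tau^2$, divide the domain into $O(n)$ sets $\{K\le k<2K\}$ with $K\ge e^{nat}$. Fix a constant $\eta\in(0,1/2]$ such that $\eta\lambda\le c_1/2$ throughout $\Phi$. Divide each set in two according to the mean $\bar e$ of its $k$ vectors $e_j$. It suffices to bound $K\sigma(\cE)$ for each resulting piece $\cE$.

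If $|\bar e|\ge\eta$ on $\cE$, then \eqref{eq:lift} with $\mu=\eta^2$ gives the required bound, provided that $c_2\le(\lambda-a)\eta^2$.

Suppose instead that $|\bar e|<\eta$ on $\cE$. Each point of $\cE_t$ is reached from some $\omega\in\cE$ by a step of length at most $t$ in a direction $z$. By (F6), at least $\tau K/2$ of the indices counted at $\omega$ satisfy $\ip{e_j}{z}\ge-\eta-\tau$. By (F2), their angles after the step lie in $[\varphi-2\tau,\varphi+b']$, where $b'=b+\eta t+O(\tau^2)\le3\tau$. Apply \eqref{eq:lift} to $\cE_t$, using all indices in this range, with $\mu=0$ and with $\tau K/2$ in place of $K$. By (F5),
\[
K\sigma(\cE)e^{c_1nt}\le K\sigma(\cE_t)\lesssim\Theta\,e^{n\lambda b+n\lambda\eta t-n(\lambda-a)t}.
\]
This is the required bound, provided that $c_2\le c_1/2$. Thus \eqref{eq:crowd} holds. We decrease $c_2$ so that also $c_2\le2a-\lambda$ on $\Phi$. This is the only use of the critical angle.

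\subsubsection{Proof of (ii)}
Let $\cF$ consist of the pairs $(j,\omega)$ for which some $i\ne j$ satisfies
\[
\psi_i,\psi_j\in[\varphi-2\tau^2,\varphi],\qquad\ip{e_i}{e_j}\le\tau .
\]
For each pair choose the least such $i$, and put $\omega_1=T_j^{-\tau}\omega$ and $\omega_2=T_i^{-\tau}\omega_1$. By (F2), the angles $\psi_j(\omega_1)$, $\psi_i(\omega_2)$ and $\psi_j(\omega_2)$ all lie in $[\varphi-\tau,\varphi+b]$, for some $b=\tau+O(\tau^2)$. Define $k$ as above with this $b$, and put $K=e^{na\tau}$.

By (F1), the part of $\cF$ where $k(\omega_1)\ge K$ has measure $\lesssim K^{-1}\int k\one\{k\ge K\}\,d\sigma$.

On the rest of $\cF$, consider the injective map $(j,\omega)\mapsto(i,j,\omega_2)$. It multiplies measure by $K^2e^{O(n\tau^2)}$. A point $\omega_2$ in its image has $k(\omega_2)\ge2$, and there are at most $k(\omega_2)$ choices of $i$. Each choice determines $\omega_1$. The index $j$ is counted both by $k(\omega_2)$ and by $k(\omega_1)<K$, so it has at most $\min\{k(\omega_2),K\}$ possible values. The two parts together give
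\[
|\cF|\lesssim K^{-2}\int k\min\{k,K\}\one\{k\ge2\}\,d\sigma
=K^{-2}\int_0^K\!\!\int k\,\one\{k\ge\max\{2,x\}\}\,d\sigma\,dx .
\]
Apply \eqref{eq:crowd} with $t=0$ for $x\le1$, and with $x=e^{nat}$ otherwise. Since $2a-\lambda-c_2\ge0$,
\[
|\cF|\lesssim e^{-2na\tau}\,\Theta e^{n\lambda\tau}\max_{0\le t\le\tau}e^{n(2a-\lambda-c_2)t}=\Theta e^{-c_2n\tau}.
\]
By (F4), $\PP((M,\omega)\in\cF)=o(\epsilon)$ for a sufficiently small $\tau$, which we now fix.

Apply (i) with $\zeta=\tau^2$ to both $M$ and $M'$. Outside an event of probability $o(\epsilon)$, the event in (ii) implies $|\psi_M-\psi_{M'}|\le\tau^2$. Both angles then lie in $[\varphi-2\tau^2,\varphi]$ for some $\varphi$ in a fixed finite grid in $\Phi$, and so $(M,\omega)$ belongs to the corresponding set $\cF$. A union bound proves (ii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unstable}}\label{app:unstable}
We have $\epsilon\ge e^{-nE}$. Call an event \emph{negligible} if its probability is $o(\epsilon)$. All estimates below are uniform over the codebooks in the theorem.

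By \eqref{eq:tail}, there is $\theta_*\in(\theta_\sC,\min\{\theta(R),\tcr\})$ such that $\{\psi_M>\theta_*\}$ is negligible. Since $W(0)=e^{O(n)}$, the event $\{\psi_M<\theta_0\}$ is negligible for a small constant $\theta_0>0$. By Gaussian tail and small-ball bounds, there are constants $0<\kappa_0<\kappa_1$ such that
\[
\EE\big[1+\kappa^2;\ \kappa\notin[\kappa_0n,\kappa_1n]\big]=o(\epsilon).
\]
In particular, a negligible event contributes $o(n^2\epsilon)$ to the expectation of any quantity bounded by $\kappa^2+n\kappa$.

Let $\delta>0$ be small, with $\theta_\sC+3\delta<\theta_*$. Let $\chi$ be the function of $\hat\psi$ that equals $1$ below $\theta_\sC+\delta$, equals $0$ above $\theta_\sC+2\delta$, and is linear in between. Then $|\nabla\chi|\le1/\delta$. Put
\[
\Phi=[\theta_\sC+\delta,\theta_*],\qquad \epsilon_1=\EE[\chi^2w],\qquad \epsilon_2=\epsilon-\epsilon_1 .
\]
We split the expectation in Lemma~\ref{lem:laplacian} with the weights $1-\chi^2$ and $\chi^2$.

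\subsubsection{Outputs far from the codebook}
Where $\chi<1$, all angles exceed $\theta_\sC+\delta$. Hence $\psi_M,\psi_{M'}\in\Phi$ there, outside a negligible event. By Lemma~\ref{lem:acute}(ii) and \eqref{eq:scores},
\begin{equation}\label{eq:far}
\EE\big[(1-\chi^2)\ip{\xi_M}{\xi_{M'}};M\ne M'\big]\ge\tau\kappa_0^2\sin^2(\theta_\sC)\,n^2\epsilon_2-o(n^2\epsilon).
\end{equation}

\subsubsection{Outputs near the codebook}
We apply Lemma~\ref{lem:local}. Here $G=O(n\epsilon/\delta)=o(n^2\epsilon)$. The positive constants $C_1,C_2,c_3$ below do not depend on $\delta$.

We first bound $L$. Given $(M,\omega)$, the density of $r$ is proportional to $r^{n-1}\exp(-r^2/2+r\sqrt{nP}\cos\psi_M)$. It is strongly log-concave, so $r/\sqrt n-\varrho(\psi_M)\to0$ in conditional probability, uniformly in $(M,\omega)$. The event $\{M\ne\hat M\}$ is determined by $(M,\omega)$ and has probability at most $\epsilon$. Therefore the event
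\[
\big\{M\ne\hat M,\ r>\sqrt n(\varrho(\psi_M)+\delta)\big\}
\]
is negligible. By Lemma~\ref{lem:acute}(i) and the choice of $\theta_*$, so is $\{\chi>0,\ \psi_M>\theta_\sC+3\delta\}$. Both statements also hold for $M'$.

On $\{M\ne M'\}$, set $j=M$ if $M\ne\hat M$, and $j=M'$ otherwise. Then $j\ne\hat M$ and $\psi_M\le\psi_j$. For fixed $\kappa$, the expression for $\ell_j$ in \eqref{eq:scores} increases with the angle on $[0,\pi/2]$. So on $\{M\ne M',\chi>0\}$, outside a negligible event,
\[
\ell_M\le\ell_j\le n\kappa\Big(\big(\lambda(\psi_j)-a(\psi_j)\big)\sin\psi_j+\sqrt P\,\delta+\frac1n\Big)\le C_1\delta n^2 .
\]
The last step uses $\psi_j\le\theta_\sC+3\delta$ and the fact that $\lambda\le a$ below $\theta_\sC$. Thus
\begin{equation}\label{eq:L}
L\le C_1\delta n^2\epsilon_1+o(n^2\epsilon).
\end{equation}

Next we bound $T:=\EE[\chi^2w|\bar\xi|^2]$ from below. For each $r$, the function $F=\chi w\sqrt f$ vanishes outside $\{\hat\psi\le\theta_*\}$. This set has exponentially small measure, because $\theta_*<\theta(R)$. Also
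\[
\nabla F=\sqrt f\,\big(\tfrac12\chi w\bar\xi+\chi\nabla w+w\nabla\chi\big),\qquad|\nabla w|^2\le4D .
\]
Hence \eqref{eq:lsi}, averaged over $r$, gives
\begin{equation}\label{eq:fk}
c_3n^2\,\EE[\chi^2w^2]\le T+12\,\EE[\chi^2D]+3\epsilon/\delta^2\le T+12L+o(n^2\epsilon).
\end{equation}
This controls the part of $\epsilon_1$ where $w>w_0:=\frac14\sin\theta_0$.

Where $w\le w_0$, we have $\pi_{\hat M}\ge1-w_0$, and so $|\bar\xi-\xi_{\hat M}|\le2\kappa w_0$. If also $\chi>0$ and $\hat\psi\ge\theta_0$, then $|\bar\xi|\ge\frac\kappa2\sin\theta_0$. The event $\{w\le w_0,\ \hat\psi<\theta_0\}$ has probability at most $2\PP(\psi_M<\theta_0)$, so it is negligible. Together with \eqref{eq:fk}, this shows that
\[
n^2\epsilon_1\le C_2(T+L)+o(n^2\epsilon).
\]
Lemma~\ref{lem:local} and \eqref{eq:L} now give
\begin{equation}\label{eq:near}
\EE\big[\chi^2\ip{\xi_M}{\xi_{M'}};M\ne M'\big]\ge\Big(\frac1{C_2}-4C_1\delta\Big)n^2\epsilon_1-o(n^2\epsilon).
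\end{equation}

Fix $\delta$ so that the coefficient in \eqref{eq:near} is positive. Adding \eqref{eq:far} and \eqref{eq:near} gives $\Delta\sI\ge cn^2\epsilon\ge cn^2P_e$ for all large $n$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:dispersion}}\label{app:dispersion}
Let $q_G$ be the density of $\mathcal N(0,(1+P)I_n)$, and put $\imath=\log\big(p_{Y|X}(Y|X)/q_G(Y)\big)$. By rotation invariance, the law of $\imath$ is the same as for the input $(\sqrt P,\dots,\sqrt P)$. It is thus the law of a sum of $n$ i.i.d.\ terms with mean $\sC$, variance $V$ and finite third moment. For any codebook,
\[
P_e\ge\PP(\imath\le\log N-\log n)-1/n,
\]
because the decoding regions have total $q_G$-measure one (the argument of \cite{vh}). The Berry--Esseen theorem gives the lower bound. For the upper bound, let the codebook be stable.

\subsubsection{The posterior is concentrated or diffuse}
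Let $Z_\perp$ be the part of $Z$ orthogonal to $X$. By \eqref{eq:scores},
\[
|\xi_M|^2=nP|Z_\perp|^2,\qquad \ell_M=nP\big(|Z_\perp|^2-(n-1)\big)-(n-1)\ip{X}{Z}.
\]
Hence $\|\ell_M\|_2=O(n^{3/2})$. Lemmas~\ref{lem:laplacian} and~\ref{lem:local}, with $\chi=1$, show that $\EE[D]$ and $\EE[w|\bar\xi|^2]$ are $O(n^{3/2})$. Since $\sum_j\pi_j^2|\xi_j|^2\le2D+2|\bar\xi|^2$, we get $\EE[w\pi_M|\xi_M|^2]=O(n^{3/2})$. Outside an event of probability $O(1/n)$, we have $|\xi_M|^2\ge n^2P/2$. Therefore
\begin{equation}\label{eq:polar}
\EE[w(1-w)]=\EE[w\pi_M]=O(n^{-1/2}).
\end{equation}

\subsubsection{A random split}
Assign the indices to two sets $A$ and $B$ by fair coins, independent of everything else. From now on, $\EE$ also averages over the coins. Put $f_A=\sum_{j\in A}f_j$ and $\pi_A=f_A/f$, and likewise for $B$. Define
\[
p=\min\{\pi_A,\pi_B\},\qquad g=fp,\qquad \Lambda_A=\log^+\frac1{2\pi_A},\qquad\Lambda_B=\log^+\frac1{2\pi_B}.
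\]
Let $\Lambda=\Lambda_A$ if $M\in A$, and $\Lambda=\Lambda_B$ otherwise.

Given $Y$, the variable $m=\pi_A-\pi_B$ has second moment $1-w$. Hence $\epsilon=\EE[4p(1-p)]$. With $v=2p=1-|m|$, Jensen's inequality gives
\[
\EE[v(1-v)^2]\le\EE[m^2(1-m^2)]\le\EE[w(1-w)].
\]
For $v\in[1/n,1]$, convexity gives $\log(1/v)\le2(1-v)\log n$. For $v<1/n$ and $n\ge8$, we have $v\log^2v\le(\log^2n)/n$. So, by \eqref{eq:polar},
\begin{equation}\label{eq:Lambda}
\EE[\Lambda^2]=\tfrac12\EE[v\log^2v]=O(n^{-1/2}\log^2n).
\end{equation}

\subsubsection{The smaller density is spread out}
Fix $r$ and a split with both sets nonempty. For the other splits $g=0$ and $\Lambda=0$, and \eqref{eq:split} below is trivial. Put $\xi_A=\nabla\log f_A$ and $\xi_B=\nabla\log f_B$. Since $\nabla\log\pi_A=\pi_B(\xi_A-\xi_B)$, integration by parts gives
\[
\int\Lambda_A\Delta f_A\,d\sigma=\int_{\{f_A<f_B\}}f\pi_A\pi_B\big(|\xi_A|^2-\ip{\xi_A}{\xi_B}\big)\,d\sigma .
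\]
Add the same identity for $B$. On $\{f_A=f_B\}$ we have $\xi_A=\xi_B$ almost everywhere. Since $f\pi_A\pi_B\ge g/2$, we obtain
\begin{equation}\label{eq:split}
2\int|\nabla\sqrt g|^2d\sigma\le\int\frac{\ip{\nabla f_A}{\nabla f_B}}{f}\,d\sigma+\int(\Lambda_A\Delta f_A+\Lambda_B\Delta f_B)\,d\sigma .
\end{equation}
Average over $r$ and the split. By Lemma~\ref{lem:laplacian}, the first term on the right becomes $\frac14\Delta\sI\le0$. The second becomes $\EE[\ell_M\Lambda]$. Apply \eqref{eq:lsi} to $\sqrt g$, and use $\int g\,d\sigma\le1$ and $g\log^+g\le g\log g+1/e$. With \eqref{eq:Lambda}, this yields
\begin{equation}\label{eq:entropy}
\EE[p\log^+g]\le\frac{\|\ell_M\|_2\,\|\Lambda\|_2}{n-1}+\frac1e=O(n^{1/4}\log n).
\end{equation}

\subsubsection{Conclusion}
Let $\gamma=n^{3/8}\sqrt{\log n}$. If $g\le e^\gamma$ and $p\ge1/n$, then $f_M\le f=g/p\le ne^\gamma$. Therefore
\begin{equation}\label{eq:final}
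P_e\le\EE[4p(1-p)]\le\PP(f_M\le ne^\gamma)+\frac4\gamma\,\EE[p\log^+g]+\frac4n .
\end{equation}

It remains to compare $f_M$ with $\imath$. Let $q_\rho$ be the output density when the input is uniform on the sphere of radius $\rho$. Then $Nf_M=p_{Y|X}(Y|X)/q_{\sqrt{nP}}(Y)$. For each $y$, the quantity $e^{\rho^2/2}q_\rho(y)$ is proportional to $\int\cosh(\rho\ip{u}{y})\,d\sigma(u)$, so it is nondecreasing in $\rho$. Moreover, $q_G$ is the mixture of the $q_\rho$ with $\rho^2$ distributed as $P|Z|^2$. This law gives probability of order $n^{-1/2}$ to $[nP,nP+1]$. Hence $q_{\sqrt{nP}}\le O(\sqrt n)\,q_G$, and so
\[
\PP(f_M\le ne^\gamma)\le\PP\big(\imath\le\log N+\gamma+O(\log n)\big)\le Q\Big(\frac{n\sC-\log N}{\sqrt{nV}}\Big)+O\Big(\frac\gamma{\sqrt n}\Big)
\]
by the Berry--Esseen theorem. Substituting this and \eqref{eq:entropy} into \eqref{eq:final} completes the proof. \hfill$\blacksquare$

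\end{document}
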